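# Belief Propagation over Finite Domains: A Dichotomy for Convergence & Correctness

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-sum belief propagation (BP) solves bipartite matching and min-cost network flow whenever the optimum is unique. Gamarnik, Shah and Wei asked for the broadest class of problems that it solves. We answer this question for classes specified by a set of allowed constraints over a finite domain, with arbitrary costs and value restrictions on single variables.

Call an instance *tight* if its standard linear programming relaxation has a unique optimum and that optimum is integral. A constraint has a *fork* if, after single-variable costs are added, it can have exactly two minimizers that differ in at least three variables. When each variable lies in at most two constraints, we prove that BP converges to the optimum on all tight instances if and only if no allowed constraint has a fork. For integer data, the number of iterations is then pseudo-polynomial. When variables may lie in three constraints, BP has this property only if every constraint is separable.

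We also treat integer flow networks with convex arc costs and free terminals. A vertex cost function with finite domain can be allowed alongside flow conservation, with BP still solving every instance that has a unique optimum, if and only if the function is M♮-convex.

## 1 Introduction

Belief propagation is a message-passing heuristic for minimizing a sum of local functions. Each variable and each constraint repeatedly performs the step that dynamic programming would perform on a tree. The algorithm needs no tuning and runs in a distributed manner, and it is widely used on graphs that are far from trees.

On such graphs BP is provably exact for a short list of problems, among them matching [2], $b$-matching with a tight relaxation [1, 19] and min-cost flow [11]. It fails on others, such as independent set, even when the linear programming (LP) relaxation is tight [20]. Gamarnik, Shah and Wei [11, Section 1.1] therefore posed the problem of finding the broadest class of optimization problems that BP solves. In this paper we locate the boundary for finite domains. It is determined by a condition that can be checked on one constraint at a time.

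### 1.1 Contributions

Fix a set $\Gamma$ of hard or soft constraints over a finite domain. Instances are built from these constraints, together with arbitrary costs and value restrictions on single variables. BP means the standard synchronous min-sum algorithm, started from zero messages.

First, suppose that each variable lies in at most two constraints, as in flows and matchings. We show that BP solves all tight instances if and only if $\Gamma$ has no fork (Theorem 3.1). The same condition decides whether all real-valued fixed points of BP without ties are globally optimal. Without forks, we obtain an explicit iteration bound (Theorem 3.2). With a fork, 35 copies of the offending constraint suffice to defeat BP.

Second, if variables may lie in three or more constraints, only separable constraints are safe (Theorem 3.3). These two results classify every pair consisting of a set of constraints and a bound $k\ge2$ on the number of occurrences of a variable.

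Third, we determine how far the theorem of [11] extends for integer flows with convex arc costs and free terminals. Here we assume only that the optimum is unique. The vertex cost functions with finite domain that can be added to flow conservation are exactly the M♮-convex ones (Theorem 3.4). In particular, BP solves weighted matroid intersection and integer submodular flow when the optimum is unique.

The convergence proof does not use the computation tree. We show that the absence of forks makes the BP update nonexpansive, and that a suitable dual solution then forces a fixed amount of progress in every iteration.

### 1.2 Prior work on BP

Weiss [22] analyzed BP on a single cycle. Weiss and Freeman [23] proved that fixed points on general graphs are optimal within a large neighborhood. Exactness on graphs with many cycles was proved for matchings in [1, 2, 19], for flows in [11], and for some packing and covering programs in [8]. These proofs exchange two solutions along a path of the computation tree.

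The closest work is that of Park and Shin [18]. They give a sufficient condition for Boolean instances with hard constraints and linear costs. The instance must be tight, each variable must lie in at most two constraints, and each constraint must allow a simultaneous exchange between the optimum and any other feasible point. Simultaneous exchange is not necessary, as Section 3.1 shows. Our condition is both necessary and sufficient for sets of constraints, and it covers soft constraints and larger domains. We know of no earlier characterization of this kind.

### 1.3 Prior work on constraint classes and exchange properties

Our formulation follows the study of valued constraint languages. There, languages containing all unary costs have been classified by complexity [16], and the power of the LP relaxation is known [15].

Boolean relations without forks are the delta-matroids of Bouchet [4], by the description of their polytopes [3]. Feder [9] showed that delta-matroids govern whether constraints with two occurrences per variable can simulate a third occurrence. Our use of forks is inspired by this idea. Valuated versions of delta-matroids appear in [5, 7], and the definition by edge lengths in [5] is the Boolean case of ours.

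M♮-convexity is treated in [10, 17]. Theorem 3.4 is analogous to the result of Gul and Stacchetti [12] that gross substitutes form a maximal domain for the existence of equilibria.

### 1.4 Organization

Section 2 describes BP, and Section 3 states the results. Sections 4 and 5 prove the two directions of the dichotomy. Section 6 treats variables of higher degree, and Section 7 treats network flow. Section 8 discusses limitations.

## 2 Belief Propagation for a Constraint Language

Let $D$ be a set of size $q$. A *language* $\Gamma$ is a set of functions $f:D^d\to\mathbb R\cup\{\infty\}$ of various arities, none identically $\infty$. An *instance* over $\Gamma$ is a problem

$$\text{minimize }\ \sum_{e\in E}\phi_e(x_e)+\sum_{v\in V}f_v(x_{E_v})\qquad\text{subject to }x_e\in D_e\ \ \forall e\in E.\tag{$\mathcal P$}$$

Here $E$ is a set of $m$ variables. Each has a nonempty *list* $D_e\subseteq D$ and a cost $\phi_e:D_e\to\mathbb R$. Each constraint $v$ applies a function $f_v\in\Gamma$ to a tuple $E_v$ of distinct variables. All assignments below respect the lists.

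The *degree* of a variable is the number of constraints containing it. The degree of an instance is the largest degree of a variable. We always allow the unary zero function as a constraint and call it a *leaf*. Leaves affect neither the problem nor BP. By adding leaves, we may view an instance of degree at most two as a loopless multigraph with vertex set $V$ and edge set $E$.

**Algorithm 1** (min-sum BP)

1. Set $m^0_{e\to v}=0$ on $D_e$ whenever $e\in E_v$.
2. For $t=1,2,\dots$ and $a\in D_e$, compute
$$m^t_{v\to e}(a)=\min_{z:\,z_e=a}\Big\{f_v(z)+\sum_{e'\in E_v\setminus e}m^{t-1}_{e'\to v}(z_{e'})\Big\},\qquad m^t_{e\to v}=\phi_e+\sum_{w\ne v:\,e\in E_w}m^t_{w\to e}.$$
3. The belief at time $t$ is $b^t_e=\phi_e+\sum_{v:\,e\in E_v}m^t_{v\to e}$.

BP *converges to* $x^*$ if, for all large $t$ and all $e$, the value $x^*_e$ is the unique minimizer of $b_e^t$. A *fixed point* is a family of real-valued messages that step 2 reproduces up to additive constants. It is *untied* if each of its beliefs has a unique minimizer.

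The *LP relaxation* chooses a distribution $\tau_e$ on each $D_e$ and a distribution $\tau_v$ on the assignments where $f_v$ is finite. The marginal of $\tau_v$ on $e$ must be $\tau_e$, and the objective is the expected cost. The instance is *tight* if this LP has a unique optimal solution and that solution consists of point masses.

A *tilt* of $f$ is a function $f(z)+\sum_i\theta_i(z_i)$ with real-valued $\theta_i$. We will use the standard reparameterization of BP by tilts [21]. In degree two, write the cost of each edge $e=\{v,w\}$ as $\phi_e=\theta_{e,v}+\theta_{e,w}+h_e$. Put $g_v=f_v+\sum_{e\in E_v}\theta_{e,v}$ and $n^t_{e\to v}=m^t_{e\to v}-\theta_{e,v}$. Then $n^0_{e\to v}=-\theta_{e,v}$, and for $t\ge1$,

$$n^t_{e\to v}(a)=h_e(a)+\min_{z:\,z_e=a}\Big\{g_w(z)+\sum_{e'\in E_w\setminus e}n^{t-1}_{e'\to w}(z_{e'})\Big\},\qquad b^t_e=n^t_{e\to v}+n^t_{e\to w}-h_e.\tag{1}$$

## 3 Main Results

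Write $\mathrm{dist}$ for Hamming distance.

**Definition.** A pair of distinct points $\{x,y\}$ is *exposed* for $f$ if it is exactly the set of minimizers of some tilt of $f$. A *fork* is an exposed pair with $\mathrm{dist}(x,y)\ge3$.

Restricting coordinates to smaller lists creates no new exposed pairs, because large finite tilts have the same effect. Whether a given pair is exposed is an LP feasibility question. Forks can therefore be found in time polynomial in the table of $f$.

**Theorem 3.1.** *For every language $\Gamma$, the following are equivalent.*

*(a) No function in $\Gamma$ has a fork.*

*(b) BP converges to the optimum on every tight instance over $\Gamma$ of degree at most two.*

*(c) On every instance over $\Gamma$ of degree at most two, the minimizers of the beliefs of any untied fixed point form an optimal solution.*

To state the rate, we generalize the residual network. Let $x^*$ be a feasible solution of an instance of degree two, and put $F_v=f_v+\frac12\sum_{e\in E_v}\phi_e$.

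A *literal* at $v$ is a triple $\alpha=(v,e,a)$ with $e=\{v,w\}$ and $a\in D_e\setminus\{x^*_e\}$. Its *mate* is $\bar\alpha=(w,e,a)$. A *move* is a set $A$ of one or two literals at the same vertex $v$, on different edges, such that $F_v$ stays finite when their values are substituted into $x^*$. The resulting change in $F_v$ is its cost $c(A)$.

The *residual network* $R$ has the literals as its nodes, and the following arcs.

- A move $A=\{\alpha,\beta\}$ gives arcs $\alpha\to\bar\beta$ and $\beta\to\bar\alpha$, each of weight $c(A)$.
- A move $A=\{\alpha\}$ gives an arc $\alpha\to\bar\alpha$ of weight $2c(A)$.

Let $M$ be the number of literals, and let $L\ge 0$ be the largest absolute weight of a simple path in $R$. Let $C\ge1$ bound the difference between any two finite values of any one function $\phi_e$ or $f_v$.

**Theorem 3.2.** *Consider a tight instance of degree at most two with optimum $x^*$, whose constraints have no forks. Then every cycle of $R$ has positive weight. If $\delta>0$ is at most the mean arc weight of every cycle, then $x^*_e$ is the unique minimizer of $b^t_e$ for all $e$ and all*

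$$t>\frac{L+C}{2\delta}+\frac M2.\tag{2}$$

*If all finite costs are integers, $t>6Cq^2m^2$ suffices.*

A function is *separable* if it is a sum of unary functions with values in $\mathbb R\cup\{\infty\}$.

**Theorem 3.3.** *Let $k\ge3$. BP converges to the optimum on every tight instance over $\Gamma$ of degree at most $k$ if and only if every function in $\Gamma$ is separable.*

In network flow the single-variable costs are convex, and this changes the answer. A *network* is an instance on a loopless directed multigraph. Each list is a finite interval of integers, of either sign, and each $\phi_e$ is convex. Each $f_v$ is a function of the *outflow vector* at $v$, whose entry is $x_e$ for an arc leaving $v$ and $-x_e$ for an arc entering $v$. A *conservation vertex* requires these entries to have a prescribed sum. Leaves are free terminals.

For $z\in\mathbb Z^d$ put $z_0=-\sum_{i=1}^d z_i$. Let $\chi_1,\dots,\chi_d$ be the unit vectors, and let $\chi_0=0$. A function $f$ on $\mathbb Z^d$ is *M♮-convex* [17] if the following holds. Whenever $f(x)$ and $f(y)$ are finite and $x_i>y_i$ for some $i\in\{0,\dots,d\}$, there is $j\in\{0,\dots,d\}$ with $x_j<y_j$ and

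$$f(x)+f(y)\ge f(x-\chi_i+\chi_j)+f(y+\chi_i-\chi_j).\tag{3}$$

Conservation vertices and leaves are M♮-convex. For networks, $C\ge1$ need only bound the unit increments of each $\phi_e$, and the differences between finite values of each $f_v$ at points that differ by some $\chi_i-\chi_j$.

**Theorem 3.4.** *(a) If every vertex function of a network is M♮-convex and the optimum is unique, then BP converges to it. If all finite costs are integers, the beliefs are correct for all $t>24Cm^2$, whatever the capacities.*

*(b) Let $f:\mathbb Z^d\to\mathbb R\cup\{\infty\}$ be finite on a nonempty finite set, and suppose it is not M♮-convex. Then BP fails to converge on some network that has a unique optimum and linear arc costs, and whose vertices are one copy of $f$, two conservation vertices, and leaves.*

### 3.1 Examples

Functions of arity two have no forks. Neither do delta-matroids, which include the bases and the independent sets of a matroid, and binary parity checks.

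A Boolean function $g(z_1+\dots+z_d)$ has a fork exactly when the graph of $g$ lies strictly above some chord of length at least three at all interior points. To see this, let $\{x,y\}$ be a fork. If $x_i>y_i$ and $x_j<y_j$, exchanging these two coordinates between $x$ and $y$ gives further minimizers. So $x$ and $y$ are comparable, and averaging over the points between them gives the chord. Conversely, such a chord gives a fork by restriction and a uniform tilt.

Thus degree constraints $\sum_i z_i\in S$ are safe exactly when $S$ never skips two consecutive integers. This is the condition in Cornuéjols' general factor theorem [6]. The set $S=\{0,2,3\}$ qualifies, although no simultaneous exchange of one or two coordinates is possible between $000$ and $111$.

A parity check on three variables modulo $q\ge3$ has the fork $\{(0,0,0),(1,1,-2)\}$. The all-different constraint on three variables has the fork $\{(1,2,3),(2,3,1)\}$.

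Weighted matroid intersection is a network with two M♮-convex vertices joined by parallel arcs. Integer submodular flow is obtained by joining every vertex to one extra vertex that carries the integer points of a base polyhedron.

## 4 Convergence of BP without Forks

We begin with two properties of a single function.

**Lemma 4.1.** *Suppose every exposed pair of $g$ has distance at most $r$. If $g(x)$ is finite and $g(z)\ge g(x)$ whenever $\mathrm{dist}(z,x)\le r$, then $x$ minimizes $g$.*

*Proof.* Suppose not. Let $\lambda>0$ be the least number such that $x$ minimizes the tilt $g+\lambda\,\mathrm{dist}(\cdot,x)$. This tilt has other minimizers. Let $y$ be one of them that is closest to $x$. Then $g(y)<g(x)$, so $\mathrm{dist}(x,y)>r$. Restrict each coordinate $i$ to $\{x_i,y_i\}$. By the choice of $y$, the only remaining minimizers are $x$ and $y$. So $\{x,y\}$ is exposed, a contradiction. ∎

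Write $\mathrm{osc}(\theta)=\max\theta-\min\theta$. The next lemma says that the BP update is nonexpansive.

**Lemma 4.2.** *Let $g$ have no fork. Let $a\ne b$ be values of the first coordinate, each occurring at some point where $g$ is finite. For real-valued $\theta=(\theta_2,\dots,\theta_d)$, define*

$$\Psi(\theta)=\min_{z_1=a}\Big\{g(z)+\sum_{j\ge2}\theta_j(z_j)\Big\}-\min_{z_1=b}\Big\{g(z)+\sum_{j\ge2}\theta_j(z_j)\Big\}.$$

*Then $|\Psi(\theta)-\Psi(\theta')|\le\max_j\mathrm{osc}(\theta_j-\theta'_j)$.*

*Proof.* The function $\Psi$ is continuous and piecewise affine. For $\theta$ outside finitely many hyperplanes, the two minima are attained at unique points $x$ and $y$. Tilt the first coordinate so that these two points tie and all other values of that coordinate are expensive. This exposes $\{x,y\}$, so the two points differ in at most one coordinate $j\ge2$.

Near such a $\theta$, therefore, $\Psi$ is either constant or a constant plus $\theta_j(x_j)-\theta_j(y_j)$. Each affine piece satisfies the stated inequality. Adding over the pieces met by the segment from $\theta$ to $\theta'$ proves the lemma. ∎

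Next we obtain a dual solution with explicit slack.

**Lemma 4.3.** *If the instance is tight with optimum $x^*$, every cycle of $R$ has positive weight.*

*Proof.* Start from the point masses at $x^*$, and take a small $\varepsilon>0$. For each arc of the cycle, shift mass in the corresponding $\tau_v$ from $x^*_{E_v}$ to the assignment produced by its move. Shift $\varepsilon$ for a move with two literals, and $2\varepsilon$ for a move with one.

The arc leaving a node $\alpha$ uses the literal $\alpha$, and the arc entering it uses $\bar\alpha$. So each node $\alpha$ of the cycle contributes mass $\varepsilon$ to both $\alpha$ and $\bar\alpha$, and the marginals still agree on every edge. We obtain a different feasible LP solution, whose cost has changed by $\varepsilon$ times the weight of the cycle. By tightness this change is positive. ∎

The following lemma uses the standard doubling of inequalities in two variables [13].

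**Lemma 4.4.** *Suppose every cycle of $R$ has mean weight at least $\delta>0$. Then there are numbers $p_\alpha=-p_{\bar\alpha}$, with $|p_\alpha|\le(L+M\delta)/2$, such that every move satisfies*

$$c(A)+\sum_{\alpha\in A}p_\alpha\ge\tfrac\delta2|A|.$$

*Proof.* Subtract $\delta$ from every arc weight. No cycle becomes negative. Let $\pi_\alpha$ be the least new weight of a path ending at $\alpha$, allowing the empty path. Then $-L-M\delta\le\pi_\alpha\le0$. Put $p_\alpha=(\pi_\alpha-\pi_{\bar\alpha})/2$.

For $A=\{\alpha,\beta\}$, add the inequalities $\pi_{\bar\beta}\le\pi_\alpha+c(A)-\delta$ and $\pi_{\bar\alpha}\le\pi_\beta+c(A)-\delta$. For $A=\{\alpha\}$, use $\pi_{\bar\alpha}\le\pi_\alpha+2c(A)-\delta$. ∎

*Proof of Theorem 3.2.* Take $p$ from Lemmas 4.3 and 4.4. Set

$$\theta_{e,v}(a)=\tfrac12\phi_e(a)+p_{(v,e,a)},$$

where the last term is zero for $a=x^*_e$. Then (1) holds with $h_e=0$. Define

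$$\hat g_v(z)=g_v(z)-g_v(x^*)-\tfrac\delta2\,\mathrm{dist}(z,x^*).$$

This is a tilt of $f_v$. By Lemma 4.4 it is nonnegative within distance two of $x^*$. By Lemma 4.1 it is nonnegative everywhere.

Messages are finite at $x^*_e$, since $x^*$ is feasible. Say that a message $n$ on $e$ has *margin* $\mu$ if $n(a)\ge n(x^*_e)+\mu$ for all $a\ne x^*_e$. We claim:

$$\text{if all messages at time }t\text{ have margin }\mu,\text{ all messages at time }t+1\text{ have margin }\min\{\tfrac\delta2,\ \mu+\delta\}.\tag{4}$$

Consider the update of $n_{e\to v}$, where $e=\{v,w\}$. Normalize the incoming messages at $w$ to vanish at $x^*$, and delete the values at which they are infinite. For $j\in E_w\setminus e$, put

$$\xi_j(a)=n^t_{j\to w}(a)+\tfrac\delta2\mathbf 1[a\ne x^*_j],\qquad \xi_j^+=\max\{\xi_j,0\}.$$

Then $\mathrm{osc}(\xi_j^+-\xi_j)\le\max\{0,-\mu-\delta/2\}$.

Fix $a\ne x^*_e$ at which the new message is finite. Form $\Psi$ from $\hat g_w$ and the values $a$ and $x^*_e$ of coordinate $e$. The functions $\hat g_w$ and $\xi_j^+$ are nonnegative and vanish at $x^*$, so $\Psi(\xi^+)\ge0$. Lemma 4.2 gives

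$$n^{t+1}_{e\to v}(a)-n^{t+1}_{e\to v}(x^*_e)=\tfrac\delta2+\Psi(\xi)\ge\tfrac\delta2-\max\{0,-\mu-\tfrac\delta2\},$$

which is (4).

The initial messages $-\theta_{e,v}$ have margin $-(C+L+M\delta)/2$. By (4), all messages have positive margin once (2) holds. Each belief is a sum of two messages, so $x^*_e$ is its unique minimizer.

Finally, suppose the costs are integers. Along a cycle of $R$, the half-increments of the functions $\phi_e$ occur in equal pairs, so cycle weights are integers. If $M=0$ there is nothing to prove, and otherwise we may take $\delta=1/M$. Arc weights are at most $3C$ in absolute value, so $L\le3C(M-1)$. The right side of (2) is then at most $\frac32CM^2$, and $M\le2qm$. ∎

**Remark.** The proof used the initial messages only through their margin. Convergence therefore holds from any real-valued initial messages. Claim (4) applies to each update separately, so convergence also holds under any schedule that updates every message infinitely often.

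*Proof of Theorem 3.1, (a) implies (b) and (c).* Statement (b) follows from Theorem 3.2.

For (c), take an untied fixed point with belief minimizers $x$, and put $B_v=f_v+\sum_{e\in E_v}m_{e\to v}$. Up to a constant, $\min_{z_e=a}B_v(z)=b_e(a)$. Hence $x_{E_v}$ minimizes $B_v$. Normalize so that $B_v(x)=b_e(x_e)=0$. Then $B_v(z)\ge b_e(z_e)$ for each $e\in E_v$.

It follows that $B_v-\frac12\sum_{e\in E_v}b_e$ is nonnegative within distance two of $x$. By Lemma 4.1 it is minimized at $x$. The sum of these functions over $v$ is the objective of $\mathcal P$ plus a constant, so $x$ is optimal. ∎

## 5 Failure of BP with a Fork

Let $f\in\Gamma$ have a fork $\{x,y\}$. Near the exposing tilt, $f$ adds two incoming messages, and so it amplifies any common bias. The difficulty is that BP starts from zero messages, which may be far from this regime. We use further copies of $f$ to bring the messages into the regime, and then give them a temporary push in the wrong direction.

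### 5.1 Junctions and wires

Fix a tilt of $f$ that vanishes at $x$ and $y$ and is positive elsewhere. Assume that $x$ and $y$ differ in coordinates $1,2,3$, which we call *colors*.

Every edge below joins coordinate $i$ of a copy of $f$ either to coordinate $i$ of another copy or to a leaf. Its list is $\{x_i,y_i\}$. For the three colors we rename $x_i$ as $0$ and $y_i$ as $1$. Every coordinate that is not mentioned is joined to a leaf.

We specify instances in the form (1). Each copy carries the fixed tilt unless we add to it, and leaves carry no tilt. An edge *with field $s$* has $h_e(z)=sz$. All other edges have $h_e=0$.

All messages are finite. We represent a message on a colored edge by the number $n(1)-n(0)$, so positive numbers favor the value $0$. The messages at time $0$ do not depend on the fields.

From time $1$ on, a leaf edge without a field sends the zero message. So from time $2$ on, a copy with the fixed tilt computes its colored outputs as the ternary function $g$ obtained by minimizing over the other coordinates. We have $g(000)=g(111)=0$. Let $\gamma\in(0,\infty]$ be the least of the other six values of $g$.

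We call such a copy a *junction*. Direct minimization gives:

**(J)** If a junction receives $a$ and $b$ on two colors at time $t\ge1$, and $|a|+|b|\le\gamma/2$, then it sends $a+b$ on the third color at time $t+1$. Any field on the outgoing edge is then added.

Suppose $\gamma<\infty$, and fix a color $i$ and a number $0<\eta\le\gamma$. There is a color $j$ for which $\beta=\min\{g(z):z_i\ne z_j\}$ is finite. Let $\sigma=z_i-z_j\in\{\pm1\}$ at a point attaining this minimum, and put

$$g'(z)=g(z)-\sigma(\beta-\eta)(z_i-z_j).$$

The function $g'$ vanishes at $000$ and $111$ and is positive elsewhere. Its minimum subject to $z_i\ne z_j$ is $\eta$.

A *wire of color $i$ and width $\eta$* consists of two copies with this tilt, joined along color $j$. Its two ends have color $i$. Minimizing over its interior gives cost $0$ if the ends agree and $\eta$ if they differ. Therefore:

**(W)** If $a$ enters a wire at time $t\ge1$, then the point of $[-\eta,\eta]$ nearest to $a$ leaves the other end at time $t+2$.

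If $\gamma=\infty$, a wire is simply two junctions joined along a color $j\ne i$. It transmits $a$ unchanged in two steps.

### 5.2 The counterexamples

*Proof of Theorem 3.1, (c) implies (a).* Suppose $f$ has a fork. Join two junctions along all three colors, and put field $-\varepsilon$ on these three edges, where $0<\varepsilon\le\gamma/4$. The unique optimum uses $y$ at both copies.

By (J), giving all six messages on these edges the value $\varepsilon$ defines a fixed point, since $-\varepsilon+2\varepsilon=\varepsilon$. The three beliefs equal $3\varepsilon>0$, and the beliefs on the leaf edges also select $x$. This fixed point is untied and not optimal. ∎

*Proof of Theorem 3.1, (b) implies (a).* Suppose again that $f$ has a fork.

*The graph.* Take five junctions $u,v,r_1,r_2,r_3$, and read colors modulo $3$. Join $r_i$ to $u$ by a wire of color $i$, and to $v$ by a wire of color $i+1$. These six wires have width $\eta$.

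Attach a *tail* to color $i+2$ of each $r_i$. A tail is a path consisting of the following, in order:

1. a leaf and an edge of color $3$ with field $s$;
2. two wires of color $3$ and width $\kappa$;
3. two junctions, joined along a color other than $3$ and $i+2$;
4. an edge of color $i+2$ into $r_i$, with field $h=-s-\eta/4$.

There are $5+12+18=35$ copies of $f$. Let $P^t$ be the message that a tail delivers to its junction $r_i$ at time $t$. A tail contains six copies, so $P^t-h$ does not depend on $s$ or $h$ for $1\le t\le6$.

Let $S(t)$ be the statement that, at time $t$, every $r_i$ sends at least $3\eta/4$ into both of its wires.

*Parameters when $\gamma<\infty$.* Put $\kappa=\gamma/8$. Let $\rho\in[-\kappa,\kappa]$ be the output of the second tail wire at time $4$. It is the same in all three tails, and it does not depend on $s$, $h$ or $\eta$.

Choose $s\in(-\kappa,\kappa)$ with $s\ne\rho$. Exchanging the names $0$ and $1$ reverses all signs, so we may assume $\rho>s$. Put $\eta=(\rho-s)/3$. By (J) and (W),

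$$P^6=\rho+h=\tfrac{11}4\eta,\qquad P^t=s+h=-\tfrac14\eta\quad(t\ge7).$$

From time $3$ on, the outputs of the six central wires lie in $[-\eta,\eta]$. Since $\eta<2\kappa/3$, rule (J) applies to the inputs of $u$, $v$ and $r_i$ at all times $t\ge6$. At time $7$, each $r_i$ sends at least $\frac{11}4\eta-\eta$ into its wires. So $S(7)$ holds.

*Parameters when $\gamma=\infty$.* Put $\eta=1$. Rule (J) has no size restriction, and again $P^t=-\eta/4$ for $t\ge7$. For $2\le t\le7$, each message from $r_i$ into a wire is a constant plus a positive multiple of $h$, because the field $s$ has not yet arrived. Choose $h$ large, with $s=-h-\eta/4$. Then $S(2),\dots,S(7)$ all hold.

*The instance is tight.* Along each tail, add $s(z_{\rm in}-z_{\rm out})$ to each of the six copies, where $z_{\rm in}$ and $z_{\rm out}$ are its two path edges. Each copy still vanishes at $x$ and $y$ and is positive elsewhere. When $\gamma<\infty$, this is because it costs at least $\kappa>|s|$ whenever $z_{\rm in}\ne z_{\rm out}$. When $\gamma=\infty$, such assignments are infeasible.

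The added terms telescope. The objective is therefore the sum of these nonnegative functions over all 35 copies, minus $\eta/4$ times the value of the last edge of each tail. An optimal LP solution must put all mass on $\{x,y\}$ at every copy, and must give these three edges the value $1$. The graph is connected, so the unique LP optimum uses $y$ everywhere.

*BP does not converge to it.* Suppose $S(t)$ holds, where $t\ge7$ if $\gamma<\infty$ and $t\ge2$ otherwise. Then:

- at time $t+2$, the junctions $u$ and $v$ receive at least $3\eta/4$ on every color;
- at time $t+3$, they send at least $3\eta/2$ on every color;
- at time $t+5$, each $r_i$ receives at least $\eta$ from both wires, and $-\eta/4$ from its tail.

So $S(t+6)$ holds.

Now let $t=7+6\ell$ with $\ell\ge0$, and consider an edge between $u$ and a wire at time $t+3$. The message from $u$ is at least $3\eta/2$. The message toward $u$ is at least $-\eta$, by (W) if $\gamma<\infty$ and by $S(t+1)$ otherwise. The belief is therefore at least $\eta/2$. It strictly prefers the wrong value $0$ at infinitely many times. ∎

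## 6 Variables of Higher Degree

*Proof of Theorem 3.3.* Suppose all functions are separable. Then each $m^t_{v\to e}$ is the corresponding unary term of $f_v$ plus a constant, and BP is exact from the first iteration.

For the converse, we first show that a function $f$ whose exposed pairs all have distance one is separable. Fix $x$ with $f(x)$ finite, and let $x^{i,a}$ be $x$ with coordinate $i$ replaced by $a$. Tilt by $\theta_i(a)=f(x)-f(x^{i,a})$ when this is finite, and by $\theta_i(a)=-K$ otherwise. By Lemma 4.1 with $r=1$, the point $x$ minimizes this tilt for every $K$.

Letting $K\to\infty$ shows that $f(x^{i,z_i})$ is finite whenever $f(z)$ is finite. So $f$ is finite exactly on a product set. On this set,

$$f(z)-f(x)\ge\sum_i\big(f(x^{i,z_i})-f(x)\big).$$

Applying this to both diagonals of a $2\times2$ rectangle shows that all mixed second differences vanish. Hence $f$ is separable.

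A nonseparable $f\in\Gamma$ thus has an exposed pair $\{x,y\}$ at distance at least two. If this pair is a fork, apply Theorem 3.1. Otherwise, suppose $x$ and $y$ differ in coordinates $1$ and $2$ and are exposed by the tilt $\theta$. Define

$$f'(z_1,z_2,z_3)=\min_{a\in\{x_1,y_1\}}\ \sum_{l=1}^3\big(f(a,z_l,x_3,\dots,x_d)+\theta_1(a)\big).$$

This function has the fork $\{(x_2,x_2,x_2),(y_2,y_2,y_2)\}$. Take the tight instance that Section 5 builds from $f'$. Replace each copy of $f'$ by three copies of $f$ sharing a variable $a$ of degree three. Fix coordinates $3,\dots,d$ by singleton lists.

Iteration $2t$ on the new instance reproduces iteration $t$ on the old edges, up to constants. So BP again prefers a wrong value infinitely often.

The new instance is also tight. Each replacement is a tree, so any LP solution glues to an LP solution of the old instance with no greater cost. The old optimum extends at equal cost, and it determines each new variable uniquely. ∎

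## 7 BP for Network Flow with Vertex Costs

We use the following published facts.

**(F1)** M♮-convexity is preserved by direct sums and by adding separable convex functions, including restrictions to boxes [17, Chapter 6].

**(F2)** If $z$ minimizes $f_1+f_2$, where both functions are M♮-convex and finite at $z$, then there is a linear function $p$ such that $z$ minimizes both $f_1-p$ and $f_2+p$ [17, Theorem 8.17].

**(F3)** A function that is finite on a nonempty finite set is M♮-convex if and only if, for every linear $p$, the minimizers of $f+p$ form an M♮-convex set [17, Theorem 6.30].

**(F4)** The integer points of an integral polytope whose edges are all parallel to vectors $\chi_i-\chi_j$, $0\le i,j\le d$, form an M♮-convex set [10, Section 17].

### 7.1 M♮-convexity is sufficient

Let $x^*$ be the unique optimum. In the residual network, keep only the literals $(v,e,x^*_e\pm1)$ and the moves that change an outflow vector by some $\chi_j-\chi_i$. Now $M\le4m$, and Lemma 4.4 applies unchanged.

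**Lemma 7.1.** *Every cycle of this residual network has positive weight.*

*Proof.* By (F1), each $F_v$ is M♮-convex. For $i,j\in E_v\cup\{0\}$, let $c_v(i,j)$ be the change in $F_v$ when $\chi_j-\chi_i$ is added to the optimal outflow vector. This is the cost of a unit that enters $v$ through $i$ and leaves through $j$. The index $0$ means that the unit is created or absorbed at $v$. For distinct edges $i,j,k$, inequality (3) at coordinate $j$ gives

$$c_v(i,k)\le c_v(i,j)+c_v(j,k).\tag{5}$$

A *route* is a walk in the underlying graph in which consecutive edges are distinct. It is either closed, or it begins with a creation and ends with an absorption. Its weight is the sum of the costs $c_v$ along it.

A cycle of $R$ with no one-literal move is a closed route, read forward or backward. Any other cycle splits into open routes at its one-literal moves. So it suffices to show that every route has positive weight.

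Apply (F2) to the direct sum of the functions $F_v$ and to the constraint that the two outflows on each edge sum to zero. We obtain edge prices $\lambda_e$, with $\lambda_0=0$, such that

$$c'_v(i,j)=c_v(i,j)+\lambda_i-\lambda_j\ge0.$$

The prices cancel along a route, so all routes have nonnegative weight. The same is true after a small linear perturbation of any one edge cost, because $x^*$ remains optimal. Hence every route without a repeated edge has strictly positive weight.

Suppose some route has weight zero. Then all its reduced costs $c'$ vanish, and it repeats an edge. Choose two occurrences of an edge $e$ that are as close together as possible.

If they have the same direction, they delimit a closed route of weight zero without repeated edges, which is impossible. Otherwise the route enters some vertex $v$ through $e$, follows distinct edges $e_1,\dots,e_k$ back to $v$, and leaves through $e$. There are no loops, so $k\ge2$. By (5),

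$$c'_v(e_k,e_1)\le c'_v(e_k,e)+c'_v(e,e_1)=0.$$

Thus $e_1,\dots,e_k$ is a closed route of weight zero without repeated edges, which is again impossible. ∎

*Proof of Theorem 3.4(a).* Take $p$ from Lemmas 7.1 and 4.4. Define

$$\theta_{e,v}(a)=\tfrac12\phi_e(a)+|a-x^*_e|\;p_{(v,\,e,\,x^*_e+\mathrm{sgn}(a-x^*_e))},$$

where the last term is zero for $a=x^*_e$. Then (1) holds with $h_e=0$.

For $a\ne x^*_e$, let $a'$ be the integer next to $a$ in the direction of $x^*_e$. In this proof, say that $n$ has *margin* $\mu$ if $n(a)\ge n(a')+\mu$ for all such $a$. We verify (4) for this notion.

Suppose $n^{t+1}_{e\to v}(a)$ is finite and is attained at an assignment $y$ at the vertex $w$. Apply (3) to $y$ and $x^*$ at coordinate $e$. This gives a move $A$ with displacement $\Delta$. The displacement takes $x^*$ one step toward $y$ on $e$ and on at most one other edge, and

$$F_w(y)-F_w(y-\Delta)\ge F_w(x^*+\Delta)-F_w(x^*).$$

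The terms involving $p$ are linear on the box between $x^*$ and $y$. Lemma 4.4 therefore gives

$$g_w(y)-g_w(y-\Delta)\ge c(A)+\sum_{\alpha\in A}p_\alpha\ge\tfrac\delta2|A|.$$

Use $y-\Delta$ as a candidate for $n^{t+1}_{e\to v}(a')$. If $|A|=1$, the saving is at least $\delta/2$. If $|A|=2$, one incoming message is also evaluated one step closer to $x^*$, and the saving is at least $\delta+\mu$. This proves (4).

The initial margin and the integer estimates are as in Theorem 3.2. So (2) suffices, and for integer costs its right side is at most $\frac32CM^2\le24Cm^2$. ∎

### 7.2 M♮-convexity is necessary

**Lemma 7.2.** *Let $f$ be as in Theorem 3.4(b). There are a box and a linear function $p$ such that $f+p$ has exactly two minimizers $x,y$ in the box, and $\sum_{i=1}^d\max\{y_i-x_i,0\}\ge2$.*

*Proof.* Suppose not. Then any two points that are isolated in this way differ by some $\chi_i-\chi_j$.

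Let $S$ be the set of minimizers of $f+p$ over a box. Two consecutive points of $S$ on an edge of $\mathrm{conv}(S)$ can be isolated by perturbing $p$ and shrinking the box. So they differ by some $\chi_i-\chi_j$. Every edge of $\mathrm{conv}(S)$ therefore has such a direction, and all its integer points belong to $S$.

For an integer $k$, the vertices of the slice $\mathrm{conv}(S)\cap\{z_1=k\}$ are thus points of $S$. Hence this slice is the convex hull of $S\cap\{z_1=k\}$, which is again a set of minimizers over a box. Slicing each coordinate in turn shows that $S$ contains every integer point of $\mathrm{conv}(S)$.

By (F4), $S$ is M♮-convex. By (F3), so is $f$, a contradiction. ∎

*Proof of Theorem 3.4(b).* Take $x,y,p$ from Lemma 7.2, and normalize the minimum of $f+p$ on the box to zero. Put $I=\{i\ge1:y_i>x_i\}$ and $k=\sum_{i\in I}(y_i-x_i)\ge2$.

Direct all arcs of the vertex carrying $f$ outward, with bounds given by the box and costs given by $p$. The arcs in $I$ go to a conservation vertex $u$, and the others go to leaves. Add the following arcs:

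- two arcs with flows $a,b\in\{0,1\}$ from $u$ to a conservation vertex $v$, which imposes $a+b=1$;
- an arc from $u$ to a leaf, with flow $r\in\{0,\dots,k-2\}$;
- an arc from a leaf to $u$, with flow $s\in\{0,1\}$.

The last arc has unit cost $1$, and the other new arcs have cost $0$. Writing $z$ for the flows leaving the copy of $f$, conservation at $u$ reads

$$a+b+r=s+\sum_{i\in I}(z_i-x_i).$$

Let $K(a,b)$ be the least cost given $a$ and $b$, ignoring the constraint at $v$. Cost zero requires $s=0$ and $z\in\{x,y\}$. Hence $K(0,0)=K(1,1)=0$, while $K(0,1)$ and $K(1,0)$ lie in $(0,1]$.

Perturb the linear costs slightly so that the network has a unique optimum. Then use (1) to transfer a multiple of $a+b$ from $v$, where it is constant, to $u$. After subtracting a constant, we again have $K(0,0)=K(1,1)=0$, with the other two values positive.

The messages into $u$ from the attached trees are eventually constant. Represent the messages on the two parallel arcs by numbers, as in Section 5. The vertex $v$ negates a number. The vertex $u$ projects it onto an interval $J$ that contains $0$, with one such interval for each direction around the cycle.

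So each of the two messages into $u$ eventually satisfies $\nu^{t+2}=-\mathrm{proj}_J(\nu^t)$. After two such steps it lies in $J\cap(-J)$, and from then on $\nu^{t+2}=-\nu^t$. The belief difference on each parallel arc therefore eventually satisfies the same relation. It cannot keep a strict sign, so BP does not converge. ∎

## 8 Discussions

For finite domains with arbitrary single-variable costs and degree at most two, the functions without forks form the unique largest language on which BP solves every tight instance. Without forks, an outgoing message difference responds to at most one incoming message at a time. With a fork it can respond to two, and BP can then sustain a wrong answer on its own. For integer networks with convex costs, the corresponding largest extension of flow conservation is the class of M♮-convex functions.

Several questions remain. The classification concerns classes in which the graph is arbitrary, and BP may still succeed in the presence of forks on particular graphs or for particular costs. Our non-convergence examples use the undamped synchronous algorithm, although a wrong fixed point is a fixed point for every damping and schedule. Our bounds count iterations, and each iteration requires minimizing tilts of individual constraints. Finally, we have not treated real-valued variables. For these, a classification of the polyhedral constraints on which BP converges remains open.
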